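# How Many Sweeps of Dykstra's Algorithm Does Private SGD Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Localization methods for Differentially Private Stochastic Convex Optimization (DP-SCO) run SGD on the intersection of a convex set with a ball. Su, Hu and Wang computed the projections with Dykstra's algorithm and warned that an inexact projection may change the sensitivity. We determine by how much.

In the first part of the paper, we consider $n$ steps of SGD with step size $\eta$, smooth convex $L$-Lipschitz losses, a ball of radius $R$, and $k$ sweeps per projection. The worst-case sensitivity is at most $2\eta L$ for $k=1$, and it is $\Theta\big(\eta L\big(1+\sqrt{\min\{n,R/(\eta L)\}/k}\big)\big)$ for every $k\ge2$. As a consequence, Phased-SGD with its usual $1/\sqrt n$ step size is private with one sweep and with $\Omega(n^{5/6})$ sweeps. Up to logarithmic factors, every number of sweeps in between can reveal a record.

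In the second part, we find the worst-case Lipschitz constant of a single call on $m$ sets. It is $\sqrt{k/2}+O(1)$ for two sets. For $m\ge3$ it grows exponentially and we identify the exact factor per sweep, which is $(8/7)^{3/2}$ for $m=3$ and is asymptotic to $\sqrt{m/\ln m}$.

## 1 Introduction

Several optimal algorithms for DP-SCO add no noise to the gradients. They run ordinary projected SGD and perturb its output. An example is Phased-SGD (Feldman et al., 2020). It is private because gradient steps and exact projections are both nonexpansive, so one record moves the trajectory by at most $2\eta L$.

To obtain faster rates under the Tsybakov Noise Condition, Su et al. (2022) call Phased-SGD on sets $\mathcal W\cap\mathbb B(o,R)$ with shrinking radii. The projection onto such a set usually has no closed form, and their implementation uses Dykstra's algorithm. They point out that their analysis does not cover this substitution, and they design other algorithms to avoid it. This leaves the following question.

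**Does Dykstra's algorithm actually destroy the privacy of SGD, and if so, how long must it run to restore it?**

It does, and the dependence on the running time is not monotone. Our contributions are as follows.

- In the first part, we prove matching upper and lower bounds on the sensitivity of SGD with $k$ sweeps per projection. Summing the projection errors would call for $n^2$ sweeps. We show that $O(n)$ sweeps suffice on any fixed number of regularly intersecting sets (Theorem 1). For a set and a ball, the right order is $\min\{n,R/(\eta L)\}$ (Theorems 2 and 3). For Phased-SGD with constant $\epsilon$, this gives a privacy threshold of $\tilde\Theta(n^{5/6})$ sweeps, with an explicit attack below it (Theorem 4). The one exception is $k=1$, which is always private.
- In the second part, we determine how much a single call can amplify a perturbation of its input, for every number of sets (Theorem 5). We also show that averaging removes the amplification for two sets, and that a random order reduces it to $O(\sqrt k)$ for any number of sets (Theorem 6).

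All proofs are in Appendix A.

## 2 Related Work

The stability of SGD with exact projections is due to Hardt et al. (2016). Localization under growth conditions was developed by Su et al. (2022) and Asi et al. (2021). Inexact solvers are usually made private by bounding their distance to the exact solution, as in Iyengar et al. (2019). Methods that perturb each gradient are unaffected by our results, because for them the projection is post-processing.

Two papers on stability are closest in technique. Bassily et al. (2020) analyze SGD on non-smooth losses by tracking squared distances, and their lower bound uses a new direction at each step. We borrow both ideas, although our hard losses are linear. Attia and Koren (2021) prove that Nesterov's method is exponentially unstable by prescribing curvature along a trajectory, and Lemma 3 is an analogue for sets. The upper bound in Theorem 5(ii) is a frequency-domain argument in the style of Lessard et al. (2016).

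Dykstra's algorithm converges to the projection (Boyle and Dykstra, 1986) and is block coordinate descent on a dual problem (see Tibshirani, 2017). Rates for such methods appear in Beck and Tetruashvili (2013) and Wang and Pong (2023). Bauschke et al. (2020) show that the algorithm can stall at a vertex, and our attack compares two stalls of different speeds. Bertrand et al. (2022) prove that Jacobians of coordinate descent converge on non-degenerate instances, which is an asymptotic statement about a fixed problem. A difference between two and three blocks is also known for ADMM (Chen et al., 2016). We know of no published analysis of the privacy of SGD with Dykstra's algorithm.

## 3 Preliminaries

Norms are Euclidean, and $\Pi_C$ is the projection onto $C$. Losses $f(\cdot,x)$ are convex, $L$-Lipschitz and $\beta$-smooth on $\mathbb R^d$. Step sizes are at most $2/\beta$, so gradient steps are nonexpansive (Hardt et al., 2016).

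**Definition 1 (Differential Privacy).** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr(\mathcal A(S)\in E)\le e^\epsilon\Pr(\mathcal A(S')\in E)+\delta$ for all events $E$ and all datasets $S,S'$ differing in one record. The sensitivity $\Delta_2$ of a function is the supremum of the distances between its values on such pairs.

For $\epsilon<1$, adding $\mathcal N(0,\sigma^2\mathbb I_d)$ with $\sigma>\Delta_2\sqrt{2\log(1.25/\delta)}/\epsilon$ gives $(\epsilon,\delta)$-DP (Dwork and Roth, 2014, Theorem A.1).

**Algorithm 1 (Dykstra with $k$ sweeps).** Let $C_1,\dots,C_m$ be closed convex sets, indexed modulo $m$, with nonempty intersection $C$. On input $y$, set $y_0=y$ and $z_t=0$ for $t\le0$. For $t=1,\dots,mk$, let
$$y_t=\Pi_{C_t}(y_{t-1}+z_{t-m}),\qquad z_t=y_{t-1}+z_{t-m}-y_t .$$
Return $\mathsf D_k(y)=y_{mk}$.

We call $z_t$ a *correction*. By construction,
$$y_t+z_t+\dots+z_{t-m+1}=y,\qquad \langle z_t,c-y_t\rangle\le0\quad\text{for all }c\in C_t. \tag{1}$$

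**Algorithm 2 (One pass of SGD).** From $w_0\in C$, let $w_i=\mathsf D_k(w_{i-1}-\eta\nabla f(w_{i-1},x_i))$ for $i=1,\dots,n$. Return the average of $w_0,\dots,w_n$.

**Definition 2.** For $\kappa\ge1$, the sets are *$\kappa$-regular with radius $R$* if there is $o\in C$ such that $C\subseteq\mathbb B(o,R)$ and all but at most one of the sets contain $\mathbb B(o,R/\kappa)$. We write $K=m\kappa^2$. In the *ball setting*, the sets are $\mathcal W$ and $B=\mathbb B(o,R)$, in either order, with $o\in\mathcal W$. This is the case $m=2$, $\kappa=1$.

In Su et al. (2022) the center is a previously released point, so it can be projected onto $\mathcal W$ at no privacy cost. The next algorithm uses their parameters.

**Algorithm 3 (Phased-SGD in the ball setting).** Start at $o$ and let $\eta=\frac RL\min\big\{\frac4{\sqrt n},\frac{\epsilon}{2\sqrt{d\log(1/\delta)}}\big\}$. For $j=1,\dots,\lceil\log_2n\rceil$:

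1. Apply $\mathsf D_1$ to the current point, which makes it feasible (Theorem 2).
2. Run Algorithm 2 from there on $n_j=\lfloor2^{-j}n\rfloor$ fresh records, with step size $\eta_j=4^{-j}\eta$.
3. Add $\xi_j\sim\mathcal N(0,\sigma_j^2\mathbb I_d)$, where $\sigma_j=4L\eta_j\sqrt{\log(1/\delta)}/\epsilon$.

Return the last point.

For an input $y$, let $p=\Pi_C(y)$ and $\rho=\|y-p\|$. The dual suboptimality of Algorithm 1 is
$$\Gamma_t(y)=\tfrac12\|y_t-p\|^2+\sum_{t-m<s\le t}\langle z_s,y_s-p\rangle ,$$
where terms with $s\le0$ are zero. The following estimates are of a standard kind, and we prove them in the form we need.

**Lemma 1.** *(a) For every $c\in C$ we have $\|y_t-c\|\le\|y-c\|$. Moreover,*
$$\tfrac12\|y_t-p\|^2\le\Gamma_t\le\tfrac12\rho^2,\qquad \Gamma_{t-1}-\Gamma_t\ge\tfrac12\|y_t-y_{t-1}\|^2 .$$
*(b) For $\kappa$-regular sets, $\operatorname{dist}(\mathsf D_k(y),C)\le(1-\frac1{10K})\rho$. If also $\rho\le2R$, then $\Gamma_{mk}\le400K\rho^2/(k+2)$.*

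## 4 Optimal Bounds on the Sensitivity of SGD

### 4.1 Upper Bounds

By Lemma 1, each projection in Algorithm 2 has error $O(\eta L/\sqrt k)$. The triangle inequality then bounds the extra sensitivity by $O(\eta Ln/\sqrt k)$. The next lemma shows that the errors in fact add in squares.

**Lemma 2.** *For all $y$ and $y'$,*
$$\|\mathsf D_k(y)-\mathsf D_k(y')\|^2\le\|y-y'\|^2+4\Gamma_{mk}(y)+4\Gamma_{mk}(y').$$

**Theorem 1.** *Suppose the sets are $\kappa$-regular with radius $R$, and $\eta L\le R/(5K)$. Then Algorithm 2 has sensitivity*
$$\Delta_2\le2\eta L+600K^{3/2}\eta L\sqrt{n/k}.$$

In the ball setting, curvature stops the trajectories from separating indefinitely. From now on, let
$$N=\min\{n,\ R/(\eta L)\}.$$

**Theorem 2.** *In the ball setting, $\mathsf D_1$ is a nonexpansive retraction onto $C$, and so $\Delta_2\le2\eta L$ for $k=1$. For $k\ge2$ and $\eta L\le R/10$,*
$$\Delta_2\le2\eta L+O\big(\eta L\sqrt{N/k}\big).$$

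**Remark 1.** The statement for $k=1$ is elementary, but it settles the implementation issue of Su et al. (2022). The privacy and utility proofs of Phased-SGD use only that the projection is a nonexpansive retraction. One sweep therefore keeps both guarantees, even though it need not approximate the projection well.

### 4.2 Lower Bounds

The bound of Theorem 2 is attained as soon as there is a second sweep.

**Theorem 3.** *Let $n\ge2$, $k\ge2$ and $\eta L\le R/10$, and fix either order of the two sets. There are a polytope $\mathcal W\ni o$ in dimension $O(\log n)$ and a start $w_0\in C$ such that, for the loss $f(w,x)=-\langle x,w\rangle$ with $\|x\|\le L$,*
$$\Delta_2=\Omega\big(\eta L\big(1+\sqrt{N/k}\big)\big).$$

Taking $R\ge n\eta L$ and adding copies of $\mathbb R^d$ shows that Theorem 1 is also tight in $n$ and $k$ for every $m\ge2$.

The construction uses one long, thin triangle for each SGD step. The two trajectories stall at opposite ends of it, where their corrections change at different speeds. After $k$ sweeps they select vertices that are slightly farther apart than their inputs were. The squared distance grows by $\Omega(\eta^2L^2/k)$ per step.

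A large sensitivity invalidates the usual privacy proof. The next theorem shows that privacy itself fails.

**Theorem 4.** *Let $\epsilon<1$ and $\delta\le1/3$, and let $n$ be sufficiently large. There are absolute constants $c_1,c_2>0$ such that the following hold.*

*(i) Algorithm 3 is $(\epsilon,\delta)$-DP if $k=1$. It is also $(\epsilon,\delta)$-DP if $k\ge c_1n^{5/6}$ and $64d\log(1/\delta)\le n\epsilon^2$.*

*(ii) Suppose that $\log(1/\delta)/\epsilon^2\le n^{1/7}$ and*
$$2\le k\le \frac{c_2\,n^{5/6}\epsilon^2}{\log n\,\log(1/\delta)}.$$
*For either order of the sets, there are a polytope in dimension $O(\log n)$, a linear loss and two neighboring datasets such that the output of Algorithm 3 identifies the dataset with probability at least $0.9$. In particular, the algorithm is not $(\epsilon,\delta)$-DP.*

**Remark 2.** The exponent $5/6$ comes from a middle phase. Early phases are protected by the curvature of the ball, and late phases are short. Part (ii) holds with or without step 1 of Algorithm 3. It is a worst-case statement and makes no claim about the experiments of Su et al. (2022).

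## 5 Exact Rates for a Single Projection

Lemma 2 says little when $y$ and $y'$ are very close. This happens, for example, when one projects an empirical mean and then adds noise. Let $\Lambda_m(k)$ be the supremum of the Lipschitz constant of $\mathsf D_k$ over all dimensions and all choices of $m$ sets. Define
$$r_m=\max\{r:\ \operatorname{Re}(1+\mu+\dots+\mu^{m-1})\ge0\text{ for all complex }|\mu|\le r\}.$$

**Theorem 5.** *(i) $\Lambda_2(k)=\sqrt{k/2}+O(1)$.*

*(ii) For $m\ge3$ we have $r_m<1$ and $\Lambda_m(k)=\Theta(r_m^{-mk})$, with constants depending only on $m$. Moreover, $r_3=\sqrt{7/8}$, and $r_m^{-m}\sim\sqrt{m/\ln m}$ as $m\to\infty$.*

*The lower bounds hold for polyhedra in $\mathbb R^{2m+2}$ with a common interior point.*

Two inexpensive changes improve these constants.

**Theorem 6.** *(i) For $m=2$, the map*
$$\bar{\mathsf D}_k(y)=\frac{y_1+\dots+y_{2k}+y-z_{2k}}{2k+1}$$
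*is firmly nonexpansive and fixes $C$. Hence SGD with this map has sensitivity at most $2\eta L$ for every $k$. For $\kappa$-regular sets and $\rho\le2R$, it satisfies $\|\bar{\mathsf D}_k(y)-p\|=O(\kappa\rho/\sqrt k)$.*

*(ii) For any $m$, suppose that each step picks a set independently and uniformly, and uses that set's latest correction. Two runs with the same choices satisfy*
$$\mathbb E\|y_{mk}-y'_{mk}\|^2\le(1+k/2)\|y-y'\|^2.$$

## 6 Conclusion

We determined the sensitivity of SGD when its projections are computed by Dykstra's algorithm. On a convex set intersected with a ball, one sweep is private, two are not, and polynomially many are needed before privacy returns. We also found the exact growth rate of the Lipschitz constant of a single call.

Some problems remain open. 1) The two parts of Theorem 4 differ by a factor of order $\epsilon^{-2}\log n\log(1/\delta)$. 2) We have not optimized the dependence on $m$ and $\kappa$ in Theorem 1. 3) We do not know how many sweeps are needed for specific sets such as the $\ell_1$ ball.

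## Appendix A. Omitted Proofs

When two runs are compared, primes mark the second run, and $[g]=g-g'$.

### Proof of Lemma 1

(a) By (1), every term of $\Gamma_t$ is nonnegative. Also $\Gamma_0=\rho^2/2$. Since $y_{t-1}-y_t=z_t-z_{t-m}$,
$$\Gamma_{t-1}-\Gamma_t=\tfrac12\|y_{t-1}-y_t\|^2+\langle z_{t-m},y_{t-m}-y_t\rangle ,$$
and the last term is nonnegative by (1). The same computation with any $c\in C$ in place of $p$ gives $\|y_t-c\|\le\|y-c\|$.

(b) Let $G_j=\Gamma_{mj}$ and $\hat y=y_{mj}$, and let $\ell$ be the diameter of the set of iterates of sweep $j$. Sums over $t$ below run over this sweep. By (a), $\ell^2\le2m(G_{j-1}-G_j)$.

Put $r=R/\kappa$. Let $t_0$ be the step at the exceptional set of Definition 2, or any step if there is none. Following Gubin et al. (1967), consider $c=(ry_{t_0}+\ell o)/(r+\ell)\in C_{t_0}$. For $t\ne t_0$, this point is a convex combination of $y_t$ and a point of $\mathbb B(o,r)$. Hence $c\in C$. Since $\|y_{t_0}-c\|=\frac\ell r\|c-o\|\le\kappa\ell$, we obtain
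$$\operatorname{dist}(\hat y,C)\le2\kappa\ell .$$
With (a), this gives $\operatorname{dist}(\hat y,C)^2\le4K\big(\rho^2-\operatorname{dist}(\hat y,C)^2\big)$. The first claim follows because $\sqrt{4K/(4K+1)}\le1-\frac1{10K}$.

Now let $\rho\le2R$. By (1) and $\|y-\hat y\|\le2\rho$,
$$r\sum_{t\ne t_0}\|z_t\|\le\sum_t\langle z_t,y_t-o\rangle\le G_j+\langle y-\hat y,p-o\rangle\le3\rho R .$$
The corrections sum to $y-\hat y$, so $\sum_t\|z_t\|\le8\kappa\rho$. Therefore
$$G_j=\sum_t\langle z_t,y_t-\hat y\rangle+\langle y-p,\hat y-p\rangle-\tfrac12\|\hat y-p\|^2\le8\kappa\rho\ell+\rho\operatorname{dist}(\hat y,C)\le10\kappa\rho\ell .$$
With $A=200K\rho^2$, we get $G_j^2\le A(G_{j-1}-G_j)$ and $G_0\le A$. Induction gives $G_j\le2A/(j+2)$. ∎

### Proof of Lemma 2

Let $\hat y=\mathsf D_k(y)$, $g=y-\hat y$, $e=\hat y-p$ and $\Gamma=\Gamma_{mk}(y)$. Since $p'\in C$, summing (1) over the last sweep gives
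$$\langle g,p'-p\rangle\le\sum_t\langle z_t,y_t-p\rangle=\Gamma-\tfrac12\|e\|^2 .$$
Adding the symmetric inequality yields $2\langle[g],[p]\rangle\ge\|e\|^2+\|e'\|^2-2\Gamma-2\Gamma'$. Hence
$$\begin{aligned}\|[y]\|^2-\|[\hat y]\|^2&=\|[g]+[e]\|^2-\|[e]\|^2+2\langle[g],[p]\rangle\\&\ge-\|e\|^2-\|e'\|^2-2\Gamma-2\Gamma' .\end{aligned}$$
It remains to use $\|e\|^2\le2\Gamma$ and $\|e'\|^2\le2\Gamma'$. ∎

### Proof of Theorem 1

A gradient step has length at most $\eta L$. By Lemma 1(b) and induction, every input to $\mathsf D_k$ has $\rho\le10K\eta L\le2R$.

The two trajectories agree until the differing record, where the inputs to $\mathsf D_k$ differ by at most $2\eta L$. Later gradient steps are nonexpansive. By Lemmas 1 and 2, each call adds at most $3200K(10K\eta L)^2/k$ to the squared distance. Summing over at most $n$ calls proves the bound for every iterate, and hence for the average. ∎

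### Proof of Theorem 2

The map $\Pi_{\mathcal W}$ is nonexpansive and fixes $o$, so it maps $B$ into $B$. The map $\Pi_B$ moves points toward $o$, so it maps $\mathcal W$ into $\mathcal W$. Both compositions are therefore nonexpansive retractions onto $C$. Comparing $w$ with $\Pi_{\mathcal W}w$ and $\Pi_{\mathcal W}\Pi_Bw$ also gives
$$\operatorname{dist}(w,C)\le\operatorname{dist}(w,\mathcal W)+\operatorname{dist}(w,B). \tag{2}$$

Let $k\ge2$. In view of Theorem 1, it suffices to prove the bound with $R/(\eta L)$ in place of $N$. As in that proof, all inputs have $\rho\le20\eta L$.

*The last step is short.* We have $z_{t+1}=(I-\Pi_{C_{t+1}})(y-z_t)$, and $I-\Pi$ is nonexpansive. So $\|y_t-y_{t-1}\|=\|z_t-z_{t-2}\|$ is nonincreasing for $t\ge2$. By Lemma 1,
$$\tfrac k2\|y_{2k}-y_{2k-1}\|^2\le\Gamma_{2\lfloor k/2\rfloor}=O(\rho^2/k).$$
Let $a$ and $b$ be the last iterates produced by $\mathcal W$ and $B$, with corrections $z_{\mathcal W}$ and $z_B$. Then $\|a-b\|\le\ell$ in every call, for some fixed $\ell=O(\eta L/k)$.

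*If $\mathcal W$ comes first, then also $\|a-b\|\le\|z_B\|$.* Let $\psi(w)=\frac12\|w\|^2-\frac12\operatorname{dist}(w,\mathcal W)^2$, a convex function with gradient $\Pi_{\mathcal W}$. The vectors $\pi_j=z_{2j}$, with $\pi_0=0$, are the unit-step proximal gradient iterates for $\Psi(\pi)=\psi(y-\pi)+\sup_{c\in B}\langle\pi,c\rangle$. By Lemma 2.3 of Beck and Teboulle (2009), for all $\pi$,
$$2\Psi(\pi_j)-2\Psi(\pi)\le\|\pi-\pi_{j-1}\|^2-\|\pi-\pi_j\|^2 .$$
Taking $\pi=\pi_{j-1}$ shows that $\Psi(\pi_j)$ is nonincreasing. Taking $\pi=\pi_k$ then shows that $\|\pi_k-\pi_j\|$ is nonincreasing for $j\le k$. Thus $\|a-b\|=\|\pi_k-\pi_{k-1}\|\le\|\pi_k\|$.

*Comparing two calls.* Let $Z=\|z_B\|+\|z_B'\|$ and $g=z_{\mathcal W}+z_B$. Since $z_B$ is normal to a ball of radius $R$, we have $\langle[z_B],[b]\rangle\ge Z\|[b]\|^2/(2R)$. Also $\langle[z_{\mathcal W}],[a]\rangle\ge0$. Hence
$$\langle[g],[a]\rangle\ge Z\big(\|[b]\|^2/(2R)-2\ell\big).$$
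The output $\hat y$ is $a$ or $b$, according to the order. In both cases $\|[\hat y]-[a]\|\le\min\{2\ell,Z\}$. Therefore
$$\|[y]\|^2-\|[\hat y]\|^2\ge2\langle[g],[a]\rangle-\|[\hat y]-[a]\|^2\ge Z\big(\|[b]\|^2/R-6\ell\big).$$
It follows that $\|[\hat y]\|\le\max\{\|[y]\|,\sqrt{6R\ell}+2\ell\}$. By induction along the trajectories, $\Delta_2\le\max\{2\eta L,\sqrt{6R\ell}+2\ell\}$, which is the required bound. ∎

### Proof of Theorem 3

Rescale so that $\eta L=4$. A record can then add any vector of norm at most $4$ to the iterate. Let $\gamma>0$ be a small absolute constant, and let $c_0\ge\gamma^{-3}$ be a large one. Constants in $O(\cdot)$ do not depend on either.

If $N<c_0k$, take $\mathcal W$ to be a diameter of $B$ and start at $o$. Let the first record move by $\pm4$ along it, and let all other records be zero. This gives $\Delta_2\ge4$. From now on assume $N\ge c_0k$.

**The sets.** Let
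$$u=\gamma/k,\qquad M=\lfloor\gamma N\rfloor,\qquad b_i=\sqrt{1+i\gamma u/24}\quad(0\le i\le M).$$
Since $R\ge4N$, we have
$$b_i^2/R\le\gamma^2u,\qquad 0\le b_i(b_i-b_{i-1})\le\gamma u/24. \tag{3}$$
Choose unit vectors $\bar s_0,\dots,\bar s_M$ in dimension $O(\log n)$ with pairwise inner products at most $1/2$. Put $s_i=(\bar s_i,b_i)$ and $g_i=(\bar s_i,-\frac1{4b_i})$. Then
$$\langle g_i,s_i\rangle=\tfrac34,\qquad\langle g_i,s_l-s_i\rangle\le-\tfrac14(1+b_l/b_i)\quad(l\ne i). \tag{4}$$

Points have coordinates $(a,h,e,s)$, where $a,h,e$ are scalars. The subscript $\perp$ denotes the part $(h,e,s)$. The center of the ball is $o=(-R,0,0,0)$. Set
$$(\chi,\tau_0,\alpha)=\begin{cases}(1,0,1)&\text{if }B\text{ comes first},\\(-1,6\gamma,6\gamma)&\text{if }\mathcal W\text{ comes first}.\end{cases}$$
For $1\le i\le M$, define
$$X_i(v,\phi,\pm)=\big(a,\ (\tau_0+2\chi\gamma)a-\gamma u\phi,\ \pm b_i,\ s_i\big),\qquad\text{where }a=-\chi vu .$$
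Triangle $i$ has vertices
$$U_i=X_i(4,0,+),\qquad V_i^+=X_i(1,0,+),\qquad V_i^-=X_i(2,\tfrac16,-).$$
Let $V_0^\pm=(-4\gamma^2u,0,\pm1,s_0)$. These two points lie in $B$ by (3). Let $\mathcal W$ be the convex hull of $o$, the points $V_0^\pm$ and all the triangles.

**The data.** Start at the midpoint of $V_0^+$ and $V_0^-$. The differing record, numbered $0$, moves the two runs to $V_0^+$ and $V_0^-$, which $\mathsf D_k$ fixes. For $1\le i\le M$, record $i$ adds
$$(\alpha,\,-1,\,0,\,s_i+g_i-s_{i-1}),$$
which has norm less than $4$. All later records are zero.

We claim that after record $i\le M$, the iterate of run $\pm$ satisfies
$$h=O(\gamma u),\qquad(e,s)=(\pm b_i,s_i)+O(\gamma^2u/b_i),\qquad a=\begin{cases}O(u)&\text{if }\chi=1,\\O(\gamma^2u)&\text{if }\chi=-1.\end{cases} \tag{5}$$
This holds for $i=0$. Assume it for $i-1$, and let $y$ be the next input to $\mathsf D_k$. We follow the call by induction on the sweep $j$.

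**Steps at the ball.** Suppose the input $\zeta$ of $\Pi_B$ has $0<\zeta_a\le2$ and $\|\zeta_\perp\|\le4b_i$. Then $\|\zeta-o\|=R+\zeta_a+O(b_i^2/R)$. By (3),
$$(\Pi_B\zeta)_a=O(\gamma^2u),\qquad\|(\zeta-\Pi_B\zeta)_\perp\|=O(b_i/R)=O(\gamma^2u/b_i). \tag{6}$$
If $B$ comes first, then $\zeta=y$ meets these conditions. We check them for the other ball steps below.

**Steps at $\mathcal W$.** Let $\tau_j$ be the $a$-coordinate of the correction at $\mathcal W$ in sweep $j\ge1$. The input of $\Pi_{\mathcal W}$ is $y$ minus the latest correction at $B$. If a ball step precedes it, the input is also that step's output plus the previous correction at $\mathcal W$. By (5), (6) and the choice of $\tau_0$, the input in sweep $j$ is therefore
$$\Big(\tau_{j-1}+O(\gamma^2u),\ \ -1+O(\gamma u),\ \ \pm b_{i-1}+O(\gamma^2u/b_i),\ \ s_i+g_i+O(\gamma^2u/b_i)\Big).$$
Let $P$ be its projection onto triangle $i$, and let $q$ be the residual. We will show that $P$ is also its projection onto $\mathcal W$, so that $\tau_j=q_a$.

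Write $P_a=-\chi v_ju$ with $v_j\in[1,4]$, and write $q_a=\tau_0+\chi\gamma(\omega_j+2)$. With $\omega_0=-2$,
$$\omega_j=\omega_{j-1}+\big(v_j+O(\gamma^2)\big)/k. \tag{7}$$
So $\omega_j$ increases and stays in $(-2,3]$, and $0<q_a\le6\gamma$.

Define the *score* of a vertex $X$ of the triangle as $(\langle q,X\rangle-\langle q_s,s_i\rangle)/(\gamma u)$, and put $\nu=q_eb_i/(\gamma u)$. Up to $O(\gamma^2)$, the scores are
$$U_i:\ -4\omega_j+\nu,\qquad V_i^+:\ -\omega_j+\nu,\qquad V_i^-:\ -2\omega_j+\tfrac16-\nu. \tag{8}$$
Since $P$ is the projection, every vertex with positive barycentric weight in $P$ has maximal score.

Let $\lambda$ be the total weight of the vertices whose $e$-coordinate has the sign opposite to the run. Then $P_e=\pm b_i(1-2\lambda)$, and so
$$\pm\nu=\frac{2\lambda b_i^2}{\gamma u}-\frac{b_i(b_i-b_{i-1})}{\gamma u}+O(\gamma)\ \ge\ -\frac1{24}-O(\gamma). \tag{9}$$
If $\lambda>0$, a vertex on the opposite side has maximal score, and (8) gives $\pm\nu\le O(1)$. In all cases, therefore, $|\nu|=O(1)$ and $\lambda=O(\gamma^2)$.

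In particular, $q_e=O(\gamma^2/b_i)$. For a generator $X$ of $\mathcal W$ with index $l\ne i$, (4) gives
$$\langle q,X-P\rangle\le\big(-\tfrac14+O(\gamma^2)\big)(1+b_l/b_i)<0 .$$
For the center, $\langle q,o-P\rangle=-Rq_a-\frac34+O(\gamma^2)<0$. Hence $P$ is the projection onto $\mathcal W$.

The next input of $\Pi_B$ is $\zeta=y-q$. It equals $P$ plus the latest correction at $B$, so $\|\zeta_\perp\|\le4b_i$. If $\chi=1$, then $\zeta_a=1+O(\gamma)$. If $\chi=-1$, then $\zeta_a=\gamma(\omega_j+2)+O(\gamma^2u)$, which lies in $[u/2,1]$ by (7). The conditions for (6) hold in both cases.

**The last sweep.** In run $-$, we have $v_j=2+O(\gamma^2)$ for every $j$, so $\omega_k=O(\gamma^2)$. By (8) and (9), the score of $V_i^-$ exceeds the other two by at least $\frac16-\frac1{12}-O(\gamma)>0$. Thus $P=V_i^-$ in sweep $k$.

In run $+$, there are two cases in each sweep. If $V_i^+$ has zero weight, then $v_j=4-O(\gamma^2)$. Otherwise its score is at least that of $U_i$, so $\omega_j\ge-O(\gamma^2)$. It follows that $\omega_{\lceil k/2\rceil}\ge-O(\gamma^2)$. Since $k\ge2$, at least $k/3$ sweeps remain, and (7) gives $\omega_k\ge\frac13-O(\gamma^2)$. The score of $V_i^+$ then exceeds that of $U_i$ by at least $1-O(\gamma)$. It exceeds that of $V_i^-$ by at least $\frac13-\frac16-\frac1{12}-O(\gamma)>0$. Thus $P=V_i^+$ in sweep $k$.

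The call returns $V_i^\pm$ if $\chi=1$. If $\chi=-1$, it returns the result of one more ball step, which differs from $V_i^\pm$ by the difference of two corrections at $B$. In both cases (5) follows. Its constants come only from the vertex coordinates and from (6), so they do not grow with $i$.

**The averages.** By (2) and (5), the iterates up to record $M$ are within $O(1)$ of $C$. By Lemma 1(a), all later iterates stay within $O(1)$ of the iterate after record $M$. The $e$-coordinates of the two runs thus differ by a nonnegative amount up to record $M$, and by at least $2b_M-O(1)$ afterwards. At least half of the iterates come afterwards, and $b_M^2\ge\gamma^3N/(48k)$. For large $c_0$, the averages differ by $\Omega(\sqrt{N/k})$. ∎

### Proof of Theorem 4

(i) For $k=1$, phase $j$ has sensitivity at most $2\eta_jL$. In the other case $\eta=4R/(L\sqrt n)$, so phase $j$ has
$$N\le\min\{2^{-j}n,\ 4^{j-1}\sqrt n\}\le(2^{-j}n)^{2/3}(4^{j}\sqrt n)^{1/3}=n^{5/6}.$$
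By Theorem 2, its sensitivity is at most $2.5\eta_jL$ when $c_1$ is large. For $\delta\le1/3$ we have $4\sqrt{\log(1/\delta)}>2.5\sqrt{2\log(1.25/\delta)}$, so each phase is $(\epsilon,\delta)$-DP. The phases use disjoint records, and the claim follows.

(ii) Let $Q=d\log(1/\delta)/\epsilon^2$, with $d=O(\log n)$ as in Theorem 3. Then $1\le Q=o(n^{1/6})$, and again $\eta=4R/(L\sqrt n)$. Choose the largest $j$ with $4^{j-1}\sqrt n\le n_j/8$. Then $2^j=\Theta(n^{1/6})$, and both $n_j$ and $N=R/(\eta_jL)$ are $\Theta(n^{5/6})$. Rescale so that $\eta_jL=4$, and take the polytope of Theorem 3 for this phase. For small $c_2$ we have $N\ge c_0k$.

All records outside phase $j$ are zero. Phase $j$ consists of the following records, in order:

1. $\lceil N\rceil$ records that add $(-4,0,0,0)$;
2. $\lceil N\rceil$ records that walk from $o$ to the midpoint of $V_0^\pm$ along a segment in $C$;
3. the differing record and the $M$ records of Theorem 3;
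4. zero records, which fill at least half of the phase.

By Markov's inequality, with probability at least $0.9$,
$$\sum_{l<j}\|\xi_l\|=O(n^{1/3}\sqrt Q)=o(n^{5/12}),\qquad\sum_{l\ge j}\|\xi_l\|=O(\sqrt Q).$$
Assume this event. By Lemma 1(a), phase $j$ starts within $o(n^{5/12})$ of $o$.

The first block removes this randomness. On inputs in $B$, the map $\mathsf D_k$ equals $\Pi_{\mathcal W}$. Every generator $w$ of $\mathcal W$ satisfies $(w-o)_a\ge\frac12\|w-o\|$, and hence so does every point of $\mathcal W$. For $w^+=\Pi_{\mathcal W}(w-(4,0,0,0))$, it follows that
$$\|w^+-o\|^2\le\langle w-(4,0,0,0)-o,\ w^+-o\rangle\le(\|w-o\|-2)\,\|w^+-o\| .$$
So the distance to $o$ falls by at least $2$ per step until it is zero. The first block ends exactly at $o$, and the distances during it sum to $o(n^{5/6})$.

The average of phase $j$ is therefore within $o(1)$ of the deterministic point $\bar w^\pm$ obtained by starting the phase at $o$. By the proof of Theorem 3, both points $\bar w^\pm$ are within $O(1)$ of $C$, and $\|\bar w^+-\bar w^-\|=\Omega(\sqrt{N/k})$.

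Apply Lemma 1(a) to the later phases with $c=\Pi_C(\bar w^\pm)$. It shows that the final output is within $O(\sqrt Q)$ of $\bar w^\pm$. For small $c_2$ these two neighborhoods are disjoint, so the output identifies the dataset. Privacy would require $0.9\le0.1e^\epsilon+\delta$, which is false. ∎

### Proof of Theorem 5

For two runs, put $v_t=[y_t]$ and $q_t=[z_t]$. Then $q_t=0$ for $t\le0$, and for $t\ge1$,
$$v_t+q_t=v_{t-1}+q_{t-m},\qquad\langle v_t,q_t\rangle\ge0. \tag{10}$$
The first relation is equivalent to $v_t+\sum_{j=0}^{m-1}q_{t-j}=v_0$. Let $T=mk$. The lower bounds use a converse.

**Lemma 3.** *Let $v_t,q_t\in\mathbb R^2$ satisfy (10), with $\|v_0\|=1$ and $\langle v_t,q_t\rangle=0$ for $1\le t\le T$. Then there are $m$ polyhedra in $\mathbb R^{2m+2}$, with a common interior point, for which $\mathsf D_k$ has Lipschitz constant at least $\|v_T\|$.*

*Proof.* In $(\mathbb R^2)^m$, let set $l$ require that component $l$ lies in the unit disc and that component $l-1$ (modulo $m$) has second coordinate at most $1/2$. Run Algorithm 1 from $(1,1)$ in every component. Call its iterates $u_t$ and its corrections $p_t$.

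Each component performs a two-set run. The inputs at the disc are $(1,\tau_j)$, where $\tau_1\in\{1,\frac12\}$ and
$$\tau_{j+1}=\tau_j+\tfrac12-\tau_j/\sqrt{1+\tau_j^2}.$$
This map is strictly increasing and its only fixed point is $1/\sqrt3$. So the $\tau_j$ are distinct and lie in $[\frac12,1]$, which also confirms that the half-plane stays active. Strict convexity of the disc gives $\langle p_s,u_t-u_s\rangle<0$ whenever $s\ne t$ and $s\equiv t\pmod m$. Define
$$C_l=\{(u,v):\ \langle p_t,u-u_t\rangle+|\langle q_t,v\rangle|\le0\ \text{ for all }1\le t\le T\text{ with }t\equiv l\}.$$
The origin is interior to each of these sets. For all small $\alpha\ge0$, the point $(u_t,\alpha v_t)$ lies in $C_t$, and $(p_t,\alpha q_t)$ is normal to $C_t$ there. By induction, the run from $(u_0,\alpha v_0)$ has iterates $(u_t,\alpha v_t)$. Comparing $\alpha>0$ with $\alpha=0$ proves the lemma. ∎

**Two sets.** Let $e=v_0/2$. Since $v_t+q_t-e=e-q_{t-1}$,
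$$\|v_t-e\|^2+\|q_t-e\|^2=\|q_{t-1}-e\|^2+\|e\|^2-2\langle v_t,q_t\rangle .$$
Summing over $t$ gives
$$\sum_{t=1}^T\|v_t-e\|^2+\|q_T-e\|^2\le(T+1)\|e\|^2. \tag{11}$$
Hence $\Lambda_2(k)\le\frac12(1+\sqrt{2k+1})$.

For the lower bound, take $v_0=(0,1)$. At odd steps, let $q_t$ be the projection of $v_0-q_{t-1}$ onto the first axis. The vector to be split at step $2j$ then has the form $(s_j,1)$, with $s_1=0$. For $j<k$, choose
$$q_{2j}=(s_{j+1},\tfrac12),\qquad s_{j+1}=\tfrac12\big(s_j+\sqrt{s_j^2+1}\big).$$
This split is orthogonal because $s_{j+1}(s_{j+1}-s_j)=\frac14$. The same identity gives $s_{j+1}^2\ge j/4$ and $s_{j+1}^2-s_j^2=\frac12-\frac1{16s_{j+1}^2}$. Thus $s_k^2\ge k/2-O(\log 2k)$. Choose $q_{2k}=0$, so that $v_{2k}=(s_k,1)$, and apply Lemma 3.

**The radius.** Let $m\ge3$, $r=r_m$ and $S(\mu)=\sum_{j<m}\mu^j$. For $\zeta=e^{2\pi\mathrm i/m}$ we have $S(\zeta(1-\theta))=m\theta/(1-\zeta)+O(|\theta|^2)$. Since $1-\zeta$ is not real, there is a direction of $\theta$ with $\operatorname{Re}\theta>0$ along which this has negative real part. Hence $r<1$.

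For $m=3$ and $\operatorname{Re}\mu=a$, the equation $\operatorname{Re}S(\mu)=0$ reads $|\mu|^2=1+a+2a^2$. The minimum is $7/8$, at $a=-1/4$.

For general $m$, write $r=\cos\varphi_0$ and $S(\mu)=(1-\mu^m)/(1-\mu)$. We claim that
$$\varphi_0\le\arcsin(r^m)\le\varphi_0+\pi/m. \tag{12}$$
Some $\mu$ with $|\mu|=r$ has $|\arg S(\mu)|=\pi/2$, while $|\arg S(\mu)|\le\arcsin r+\arcsin r^m$. This gives the first inequality. For the second, choose $\varphi\in[\varphi_0,\varphi_0+2\pi/m]$ with $\arg(1-r^me^{\mathrm im\varphi})=\arcsin r^m$. The function $\pi/2+\arg(1-re^{\mathrm i\varphi})$ equals $\varphi_0$ at $\varphi_0$ and has derivative at most $1/2$. The inequality now follows from $\arg S(re^{\mathrm i\varphi})\le\pi/2$.

Since $r^m=\cos^m\varphi_0$, (12) forces $\varphi_0^2\sim(\ln m)/m$, and then $r^m\sim\varphi_0$.

**Upper bound for $m\ge3$.** Let $\|v_0\|=1$ and $\tilde q_t=r^tq_t$. By the Fejér–Riesz theorem, the nonnegative trigonometric polynomial $\operatorname{Re}S(re^{\mathrm i\varphi})$ equals $|H(e^{\mathrm i\varphi})|^2$ for a polynomial $H$. Let $H_*\ne0$ be its leading coefficient. Multiply $\langle q_t,\sum_{j<m}q_{t-j}\rangle\le\langle q_t,v_0\rangle$ by $r^{2t}$ and sum over $t\le s$. Parseval's identity gives
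$$\frac1{2\pi}\int_0^{2\pi}\Big\|H(e^{\mathrm i\varphi})\sum_{t\le s}\tilde q_te^{\mathrm it\varphi}\Big\|^2d\varphi\le\sum_{t\le s}r^t\|\tilde q_t\|\le\frac{\max_{t\le T}\|\tilde q_t\|}{1-r}.$$
The highest Fourier coefficient on the left is $H_*\tilde q_s$. Choosing $s\le T$ to maximize $\|\tilde q_s\|$ gives $\max_t\|\tilde q_t\|\le|H_*|^{-2}/(1-r)$. Therefore $\|v_T\|\le1+\sum_{j<m}\|q_{T-j}\|=O(r^{-T})$.

**Lower bound for $m\ge3$.** Choose $\mu$ with $|\mu|=r$ and $S(\mu)=-\mathrm i\omega$ for a real $\omega$. Identify $\mathbb R^2$ with $\mathbb C$, and set
$$v_0=1,\qquad q_t=\frac{v_{t-1}+q_{t-m}}{1+\mathrm i\omega},\qquad v_t=\mathrm i\omega q_t .$$
These splits are orthogonal, and $\mathrm i\omega q_t+\sum_{j<m}q_{t-j}=1$. Multiply this identity by $\mu^t$ and sum over $1\le t\le T$. On the left, every $q_s$ with $s\le T-m+1$ has coefficient $\mu^s(\mathrm i\omega+S(\mu))=0$. The right side has modulus at least $r(1-r)/2$. So some $s>T-m+1$ has $|v_s+q_s|\ge|q_s|=\Omega(r^{-T})$.

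Modify the sequence from step $s$ on. If $w$ is the vector to be split, use either $(v_t,q_t)=(w,0)$ or $(0,w)$. The two resulting vectors at the next step differ by $w$, so we can keep a modulus of at least $|w|/2$. At step $T$, use $(w,0)$. Then $|v_T|=\Omega(2^{-m}r^{-T})$, and Lemma 3 completes the proof. ∎

### Proof of Theorem 6

(i) With the notation of (11), the vector $[\bar{\mathsf D}_k]-e$ is the average of $v_1-e,\dots,v_T-e$ and $e-q_T$. By (11) and Jensen's inequality, its norm is at most $\|e\|$. This is firm nonexpansiveness. A point of $C$ has a constant run with zero corrections, so it is fixed.

Applying (11) with $y'=p$ gives $\|y-z_T-p\|\le\rho\sqrt{T+1}$. Lemma 1 gives $\|y_t-p\|=O(\kappa\rho/\sqrt t)$. Averaging these bounds proves the accuracy claim.

(ii) Let $v$ be the current difference of the iterates, and let $q^{(l)}$ be the difference of the corrections at set $l$. Then $\sum_lq^{(l)}=v_0-v$. By (10), a step at set $l$ increases $\|v\|^2+\sum_l\|q^{(l)}\|^2$ by at most $2\langle v,q^{(l)}\rangle$. The conditional expectation of this bound is
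$$\tfrac2m\langle v,v_0-v\rangle\le\tfrac1{2m}\|v_0\|^2 .$$
Summing over $mk$ steps proves the claim. ∎
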